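# VET THE PATH: EVALUATION-FREE POST-SAMPLING REJECTION FOR THE DDPM SAMPLER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much discretization bias can be removed from a finished sampling run using only its recorded trace. For the standard stochastic (DDPM) sampler of a diffusion or flow-matching model, we give an accept/reject test that makes no model evaluations and never alters the sample. Suppose the data have bounded support and intrinsic dimension at most $D$, the denoiser has $L^2$ error $\varepsilon$, and the run takes $a$ geometrically spaced steps, with $a$ at least $D$ times a polylogarithmic factor. The test then discards a fraction $\widetilde O(D/a+\delta+\varepsilon)$ of runs, and the retained samples are within $O(\delta)+\widetilde O(\varepsilon)$ of the early-stopped target in total variation. The accuracy $\delta$ is chosen after the run and costs only powers of $\log(1/\delta)$. Conversely, for each fixed budget $b$, we construct high-dimensional instances with $\varepsilon=\widetilde O(a^{-2})$ on which every procedure using $b$ extra evaluations has rejection probability plus error $\Omega(D/a)$. Our rejection rate is therefore optimal in $D$ and $a$ up to logarithms, and fixed-budget corrections that never reject cannot improve this sampler's worst-case rate. The results are theoretical and do not cover deterministic samplers.

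## 1 INTRODUCTION

Diffusion and flow-matching samplers buy accuracy with neural function evaluations (NFEs). When a run ends, its evaluations have been paid for and their results are still available. The FixUp-FM paper (Anonymous, 2026) asked what can be gained from this trace with $b$ further evaluations, and found that a finished Euler sample often improves even with $b=0$. Its fixed-budget guarantee is agreement with a selective Euler–Heun rerun, which is itself a first-order method. This leaves open whether a finished run can be made to converge at a better rate.

We answer this question for the stochastic Euler sampler, DDPM (Ho et al., 2020), and we give the post-processor one more option: it may discard the sample. After $a$ steps, DDPM has total variation (TV) error $\widetilde O(D/a)$ on data of intrinsic dimension $D$ (Li & Yan, 2025; Liang et al., 2025). Samplers whose cost is polylogarithmic in the accuracy are now known (Chen et al., 2026a), but they query auxiliary points during the run. Those values are absent from a finished DDPM trace.

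Correcting a step moves the rest of the path to states where the model was never evaluated. We avoid this difficulty by keeping the path and changing its probability. The trace determines its exact likelihood under every sampler that skips some of the recorded evaluations. Each of these samplers is coarser than the one that was run. Nevertheless, a signed average of them cancels the discretization error to high order, and its total weight is only proportional to the step size.

We make three contributions. **(1) Extrapolation over subgrids.** Over a short time block, the law of DDPM is exponentially close to a polynomial in its time grid. We extrapolate this polynomial from any sufficiently fine grid using one random signed subgrid. **(2) High accuracy at zero additional NFEs.** For boundedly supported data and an $L^2$-accurate denoiser, a test on the trace turns unmodified DDPM into a high-accuracy sampler. Up to logarithms, it discards no more than DDPM's own worst-case TV error. **(3) A matching fixed-budget limit.** With nearly exact denoisers, no procedure with a fixed number of extra evaluations can make both its error and its rejection probability $o(D/a)$ in the worst case.

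## 2 RELATED WORK

**Post-sampling correction.** The setting and the goal of reusing a finished trace come from Anonymous (2026), who modify a deterministic trajectory. Choi et al. (2025) extrapolate deterministic trajectories during sampling. Lam et al. (2026) add Metropolis corrections that use further score queries. Our test runs after an unchanged stochastic pass and uses no queries.

**Convergence and high-accuracy sampling.** We use the martingale view of the denoiser from Benton et al. (2024). Jiao et al. (2025) show that unprocessed DDPM is no better than first order on Gaussian data. The closest guarantee to ours is that of Chen et al. (2026a), whose rejection sampler reaches error $\delta$ with $D\,\mathrm{polylog}(1/\delta)$ queries. Gatmiry et al. (2026) reach high accuracy by collocation. Chen et al. (2026b) and Wang & Zhang (2026) obtain $\widetilde O(\sqrt d)$ queries with more accurate scores, matching Xun & Price (2026). All of these upper bounds design new samplers. We do not lower the cost of fresh sampling; we show that high accuracy is already contained in the output of the standard sampler. Hiding data components behind a small score error, as our lower bound does, follows Xun & Price (2026).

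**Extrapolation and unbiased simulation.** Richardson extrapolation of Euler schemes is classical for expectations (Talay & Tubaro, 1990; Lemaire & Pagès, 2017). Chebyshev nodes keep its coefficients small (Low et al., 2019). Exact and unbiased SDE simulation uses evaluations at specially drawn random times (Beskos & Roberts, 2005; Bally & Kohatsu-Higa, 2015; Fearnhead et al., 2017). We extrapolate likelihood ratios of a single path on a grid that we do not choose.

## 3 METHOD: THE TRACE TEST

Let $X\sim\mu$ in $\mathbb R^d$, rescaled so that its support has diameter at most one. For an independent Brownian motion $B$, put
$$Y_t=tX+B_t,\qquad m(y,t)=\mathbb E[X\mid Y_t=y].$$
Then $dY_t=m(Y_t,t)\,dt+dW_t$ for a Brownian motion $W$, and $m(Y_t,t)$ is a martingale. For the flow-matching interpolation $x=uX+(1-u)Z$ with velocity $f$, we have $t=u^2/(1-u)^2$, $y=tx/u$ and $m=x+(1-u)f(x,u)$. One denoiser evaluation is therefore one NFE.

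Take any grid $0=t_0<\dots<t_a=T$ with $T\ge1$ and steps $h_k\le\kappa(1+t_k)$. Given a measurable denoiser $\hat m$, DDPM is
$$y_0=0,\qquad v_k=\hat m(y_k,t_k),\qquad y_{k+1}=y_k+h_kv_k+\sqrt{h_k}\,\xi_k,\tag{1}$$
with independent standard Gaussians $\xi_k$. Its *trace* consists of the $y_k$ and $v_k$, which determine the $\xi_k$. The target is the law of $Y_T$; dividing by $T$ gives the data blurred at variance $1/T$. The denoiser error is
$$\varepsilon^2=\kappa\sum_{k<a}(1+t_k)\,\mathbb E\|\hat m(Y_{t_k},t_k)-m(Y_{t_k},t_k)\|^2 .\tag{2}$$
On the *geometric grid* $1+t_k=(1+\kappa)^k$, this is the usual step-weighted $L^2$ error. Let $D$ be any known number with
$$D\ge1+\min\{d,\log\mathcal N\},$$
where $\mathcal N$ is the number of balls of radius $T^{-1/2}$ needed to cover the support.

### 3.1 Signed subgrids

A *grid* of $[0,H]$ is a finite subset containing both endpoints. A real function $f$ on grids is a *grid polynomial of degree $p$* if, for every $n$, the map
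$$(u_1,\dots,u_{n-1})\mapsto f(\{0,u_1,\dots,u_{n-1},H\})$$
is a polynomial of total degree at most $p$ on $0\le u_1\le\dots\le u_{n-1}\le H$. Repeated points count once. The value of such a function on a much finer grid can be recovered from coarser ones.

**Theorem 1 (Signed-subgrid extrapolation).** Let $G_0$ have $n$ steps, each at most $\lambda H$, and suppose $\Gamma:=64p^4\lambda\le1$. Let $G_*$ be obtained by bisecting all steps $3p$ times. There is a random pair $(G,\sigma)$, with $G\subseteq G_0$ a grid and $\sigma\in\{-1,0,1\}$, such that every grid polynomial of degree $p$ satisfies
$$f(G_*)=f(G_0)+\Gamma\,\mathbb E[\sigma f(G)].\tag{3}$$
The pair depends only on $G_0,p,\lambda$ and can be drawn in expected $O(np)$ operations (Appendix B).

Taking $f=1$ shows that $\mathbb E\sigma=0$. The factor $\Gamma$ is proportional to the step size, which is what will keep rejections rare.

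### 3.2 Extrapolating the sampler's law

For a prior $\pi$, let $K_G$ be the endpoint law of (1) on a grid $G$ of $[0,H]$, run with the exact denoiser of $\pi$. Let $K$ be the law of $HX+B_H$ with $X\sim\pi$.

**Theorem 2 (Endpoint-law extrapolation).** There is an absolute constant $c_1\in(0,1/400]$ with the following property. If $\pi$ is supported in a ball of radius $r$ and $r^2H\le c_1/p$, then the pair in Theorem 1 satisfies
$$\big\|K-K_{G_0}-\Gamma\,\mathbb E[\sigma K_G]\big\|_1\le7e^{-p}.\tag{4}$$

No smoothness of $\pi$ is assumed, and the dimension does not appear (Appendix C).

### 3.3 Complete algorithm

For a desired accuracy $\delta\in(0,1/2]$, set
$$p=\Big\lceil2\log\frac{aT}{\delta}\Big\rceil,\quad \ell=\frac{c_1}{1024\,p(D+p)},\quad\lambda=\frac{2\kappa}{\ell},\quad\Gamma=64p^4\lambda,\quad\rho=C_1p\Gamma,\tag{5}$$
where $C_1\ge4$ is an absolute constant fixed in Appendix D.3. Thus $\rho=C_0\kappa p^6(D+p)$ for an absolute $C_0$. We assume $\rho\le1$.

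Divide the grid into *blocks*. A block starting at $s$ ends at the first node at or after $s+\ell(1+s)$, and an incomplete final block is merged with its predecessor. Each block then has length $H\in[\ell(1+s),4\ell(1+s)]$, and its steps are at most $\lambda H$.

**Algorithm 1** Trace test

**Require:** the trace of (1); $\kappa$, $D$, $\delta$.

1. Set $w\leftarrow1$.
2. For each block:
   - Draw $(G,\sigma)$ for the block's nodes by Theorem 1.
   - For each step $k$, let $t_{g(k)}$ be the last node of $G$ at or before $t_k$, and put $u_k=v_{g(k)}-v_k$.
   - Put $\tilde u_k=u_k$ if the within-block sum $\sum_{i\le k}h_i\|u_i\|^2$ is at most $1/(10p)$. Otherwise put $\tilde u_k=0$.
   - Compute $R=\exp\sum_k\big(\sqrt{h_k}\langle\tilde u_k,\xi_k\rangle-\tfrac12h_k\|\tilde u_k\|^2\big)$.
   - Set $U=\Gamma\sigma(\min\{R,2\}-1)$ and $w\leftarrow w(1+U)$.
3. Accept $y_a$ with probability $\min\{1,e^{-\rho}w\}$. Otherwise reject it.

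Unless the cutoff acts, $R$ is the likelihood ratio of the recorded path between the sampler that refreshes its denoiser only on $G$ and the sampler that was run. Weighting by $1+U$ therefore implements (4). The test uses no NFEs and expected $O(a(d+p))$ arithmetic operations.

## 4 NUMERICAL ANALYSIS

Throughout, $C$ and $c$ denote positive absolute constants.

### 4.1 End-to-end accuracy

**Theorem 3 (High accuracy from the trace alone).** Let $\mu$ have support of diameter at most one. Run (1) on any grid with $T\ge1$ and $h_k\le\kappa(1+t_k)$, using any denoiser with error (2). If $\rho=C_0\kappa p^6(D+p)\le1$, then Algorithm 1 satisfies
$$\mathrm{TV}\big(\mathrm{Law}(y_a\mid\text{accept}),\mathrm{Law}(Y_T)\big)\le C(\delta+p^2\varepsilon),\tag{6}$$
$$\Pr(\text{reject})\le\rho+C(\delta+p^2\varepsilon).\tag{7}$$

The proof is in Appendix D. On the geometric grid, $a\ge p$ gives $\kappa\le2p/a$, so we obtain the following.

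**Corollary 1 (Geometric grid).** If $a\ge2C_0p^7(D+p)$, then (6) holds and
$$\Pr(\text{reject})\le\frac{Cp^7(D+p)}{a}+C(\delta+p^2\varepsilon).$$

With an exact denoiser, $D\,\mathrm{polylog}(DT/\delta)$ ordinary DDPM steps thus suffice for accuracy $\delta$ while retaining $99\%$ of runs. Adding (6) and (7) also bounds the error of the unfiltered sampler, which recovers the known $\widetilde O(D/a)$ rate.

### 4.2 Limits of fixed-budget correction

A *budget-$b$ procedure* reads the trace and makes at most $b$ adaptive queries to $\hat m$ at arbitrary states and times. It then either rejects or outputs an arbitrary point, and it may be randomized. This includes patching the path, re-noising it, and Algorithm 1.

**Theorem 4 (Rejection is necessary).** Fix $b\ge0$, let $\kappa$ be sufficiently small in terms of $b$, and let $N$ be an integer with $50\log(1/\kappa)\le\log N\le c/\kappa$. There are a geometric grid with $a=O((b+1)\kappa^{-1}\log(1/\kappa))$ steps and a family of pairs $(\mu,\hat m)$ on $\mathbb R^{N+1}$ such that:

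- every member has support of diameter at most one and $\varepsilon\le\kappa^2$;
- every member admits the dimension bound $D=C\log N\log(1/\kappa)$;
- every budget-$b$ procedure satisfies, on some member,
$$\Pr(\text{reject})+\mathrm{TV}\big(\mathrm{Law}(\text{output}\mid\text{accept}),\mathrm{Law}(Y_T)\big)\ge\frac{\kappa\log N}{200}\ge\frac{cD}{a}.\tag{8}$$

A procedure that never rejects therefore has worst-case error $\Omega(D/a)$, which unprocessed DDPM already attains up to logarithms. A procedure with substantially smaller error must discard as often as Algorithm 1 does, again up to logarithms (Appendix E).

### 4.3 Scope

The test needs injected noise, because deterministic samplers on different grids have mutually singular trace laws in general. Rejected samples must be replaced by new runs. The lower bound uses an inexact denoiser and an ambient dimension much larger than $D$, so it establishes optimality in the intrinsic dimension. Finally, our constants and logarithmic factors are large. The guarantees do not apply at the 8–32 steps tested by Anonymous (2026), and we report no experiments.

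## REFERENCES

Anonymous. Patch the path: Fixed-budget post-sampling trajectory upgrade for flow matching. Under review at ICLR 2027, 2026.

V. Bally and A. Kohatsu-Higa. A probabilistic interpretation of the parametrix method. *Annals of Applied Probability*, 2015.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

A. Beskos and G. Roberts. Exact simulation of diffusions. *Annals of Applied Probability*, 2005.

F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026a.

F. Chen, S. Chen, S. Chewi, J. Lu, L. Wang, and M. S. Zhang. Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026b.

J. Choi, J. Kang, and B. Han. Enhanced diffusion sampling via extrapolation with multiple ODE solutions. *ICLR*, 2025.

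P. Fearnhead, K. Łatuszyński, G. Roberts, and G. Sermaidis. Continuous-time importance sampling: Monte Carlo methods which avoid time-discretisation error. arXiv:1712.06201, 2017.

K. Gatmiry, S. Chen, and A. Salim. High-accuracy and dimension-free sampling with diffusions. arXiv:2601.10708, 2026.

J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX–RANDOM*, 2009.

Y. Jiao, Y. Zhou, and G. Li. Optimal convergence analysis of DDPM for general distributions. Preprint, 2025.

K. H. Lam, T. Farghly, C. Williams, J. Yang, Y. W. Teh, and A. Doucet. Metropolis-adjusted diffusion models. arXiv:2605.09654, 2026.

V. Lemaire and G. Pagès. Multilevel Richardson–Romberg extrapolation. *Bernoulli*, 2017.

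G. Li and Y. Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR*, 2025.

J. Liang, Z. Huang, and Y. Chen. Low-dimensional adaptation of diffusion models: Convergence in total variation. *COLT*, 2025.

G. H. Low, V. Kliuchnikov, and N. Wiebe. Well-conditioned multiproduct Hamiltonian simulation. Preprint, 2019.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Analysis and Applications*, 1990.

S. Wang and X. Zhang. Score accuracy and the query complexity of diffusion sampling. arXiv:2612.27482, 2026.

D. R. Wilhelmsen. A Markov inequality in several dimensions. *Journal of Approximation Theory*, 1974.

Z. Xun and E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A ASSUMPTIONS AND NOTATION

Let $P$ be the law of $Y$ and $Q$ the law of (1). We fill in Brownian bridges between nodes, so that each sampler is a diffusion with piecewise constant drift. For finite positive measures, write $\mathsf H^2(\alpha,\alpha')=\frac12\int(\sqrt\alpha-\sqrt{\alpha'})^2$. The choice of $p$ gives $p\ge2$, $a^2Te^{-p}\le\delta^2$ and $\log(1+T)\le p$.

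The following three lemmas are standard in substance. We include proofs of the forms we need.

**Lemma A.1 (Changes of drift).** Let $Q_1,Q_2$ be equivalent laws of unit-noise diffusions with the same starting point. Let $A$ be the integrated squared difference of their drifts, and let $\Lambda=dQ_2/dQ_1$. For any function $0\le F\le1$:

1. Both $\mathsf H^2(Q_1,Q_2)$ and $\mathbb E_1\min\{1,\log^2\Lambda\}$ are at most $4\,\mathbb E_1\min\{1,A\}$.
2. If $A\le1/(100p)$ always, then $\mathbb E_1F\le2\mathbb E_2F+2e^{-p}$ and $\mathbb E_1(\Lambda-2)_+\le2e^{-p}$.
3. $\mathbb E_1F\le2\mathbb E_2F+4\mathsf H^2(Q_1,Q_2)$.

*Proof.* Under $Q_1$, $\log\Lambda=M-A/2$, where $M$ is a local martingale with quadratic variation $A$. Let $M'$ be $M$ stopped when its variation reaches one, and put $A'=\min\{1,A\}$. Then $\mathbb EM'=0$, $\mathbb EM'^2=\mathbb EA'$ and $Q_1(A>1)\le\mathbb EA'$.

Splitting on the event $\{A>1\}$ gives the second bound in (1). Since $1-\sqrt\Lambda\le\min\{1,-\frac12\log\Lambda\}$, the same split gives
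$$\mathsf H^2\le Q_1(A>1)+\tfrac14\mathbb EA'+\tfrac12\mathbb E[M'1_{A>1}]\le2\,\mathbb EA'.$$
For (2), the exponential martingale inequality gives $|\log\Lambda|\le1/2$ with probability at least $1-2e^{-p}$ under either law. Part (3) follows from $(\sqrt{\mathbb E_1F}-\sqrt{\mathbb E_2F})^2\le2\mathsf H^2$. ∎

**Lemma A.2 (Posterior concentration).** For every prior on the support of $\mu$ and every $s\le T$,
$$\mathbb E\exp\big((1+s)\|X-m(Y_s,s)\|^2/256\big)\le e^D.$$

*Proof.* For $s\le1$, use the diameter bound. For $s>1$, it suffices to find an estimator $\hat X(Y_s)$ with $\mathbb E\exp(s\|X-\hat X\|^2/32)\le e^D$. Indeed, Jensen's inequality gives the same bound for $m-\hat X$, and convexity combines the two.

The estimator $Y_s/s$ gives the bound $e^d$. Alternatively, let $\hat X$ be the center of the cover nearest to $Y_s/s$. Condition on $X$, and let $X^\circ$ be a center within $s^{-1/2}$ of it. A center $x$ at distance $u\ge2s^{-1/2}$ from $X$ can be selected only if
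$$\tfrac34u^2\le2\langle B_s/s,\,x-X^\circ\rangle .$$
Since $\|x-X^\circ\|\le3u/2$, this has probability at most $e^{-su^2/32}$. Summing over centers bounds the exponential moment by $e^{1/8}+\mathcal N\le e\mathcal N$. ∎

**Lemma A.3 (Hellinger chain rule; cf. Jayram, 2009).** Take two Markov chains with the same start and positive transition densities. Let $\eta$ be the expected sum, under the first chain, of the squared Hellinger distances between their transitions. Then their laws are within $C\sqrt\eta$ in TV.

*Proof.* Let $1+\zeta_j$ be the square root of the $j$th transition likelihood ratio. Under the first chain, $\zeta_j$ has conditional mean $-\mathsf H_j^2$ and conditional second moment $2\mathsf H_j^2$. Since $\log(1+\zeta)\ge\zeta-\zeta^2$ for $\zeta\ge-1/2$,
$$\Big(1-\prod_j(1+\zeta_j)\Big)_+\le\Big|\sum_j\zeta_j\Big|+4\sum_j\zeta_j^2 .$$
The TV distance is at most twice the expectation of the left side, hence at most $2(\sqrt{2\eta}+9\eta)$. It is also at most one. ∎

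## B PROOF OF THEOREM 1

Rescale to $H=1$. Say that a linear functional has *mass $M$* if it can be written as $f\mapsto M\,\mathbb E[\sigma f(G)]$ for a random grid $G$ and sign $\sigma\in\{-1,0,1\}$. Masses add under sums, by choosing a summand at random, and average under integrals. A mass can be increased by setting $\sigma=0$ with some probability.

### B.1 Moving the nodes

For a univariate polynomial $\phi$ of degree at most $p$, differentiate its interpolant at $x_k=(1-\cos(k\pi/p))/2$ to get
$$\phi'(0)=\sum_{k=0}^p\gamma_k\phi(x_k).$$
The $\gamma_k$ alternate in sign. Testing on the Chebyshev polynomial therefore gives $\sum|\gamma_k|=2p^2$, which is Markov's inequality.

We apply this along segments, as in Wilhelmsen (1974). Let $S_n=\{0\le u_1\le\dots\le u_{n-1}\le1\}$. For $u\in S_n$ and a vertex $z$ of $S_n$, the derivative of $f$ at $u$ in direction $z-u$ has mass $2p^2$. The vertices are $(0,\dots,0,1,\dots,1)$, so each coordinate vector is a difference of two vertices. Hence $\partial_if(u)$ has mass $4p^2$. Applying the same rule to $\partial_if$ shows that $\partial_i^2f(u)$ has mass $16p^4$.

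Let $\phi(x)$ be $f(u)$ with $u_i$ replaced by $x\in[u_{i-1},u_{i+1}]$. At both ends of this interval the node disappears, so $\phi(u_{i-1})=\phi(u_{i+1})$. Consequently,
$$\partial_if(u)=\frac1{u_{i+1}-u_{i-1}}\int_{u_{i-1}}^{u_{i+1}}\!\int_{x'}^{u_i}\phi''(x)\,dx\,dx' ,$$
which has mass $16p^4(u_{i+1}-u_{i-1})$. If the interval is degenerate, the derivative vanishes by continuity. These masses sum over $i$ to at most $32p^4$. Integrating along a segment of $S_n$ gives
$$f(u)-f(u')\ \text{ has mass }\ 32p^4\|u-u'\|_\infty,\tag{B.1}$$
regardless of $n$.

### B.2 Restricting to subgrids

The $k$th bisection is undone by moving each new node left by at most $2^{-k}\lambda$. By (B.1) and telescoping, $f(G_*)-f(G_0)$ has mass $32p^4\lambda=\Gamma/2$.

For any grid $G'$, let $\lfloor G'\rfloor\subseteq G_0$ be obtained by rounding its nodes down to $G_0$. In the identity
$$f(G')=f(\lfloor G'\rfloor)+\big[f(G')-f(\lfloor G'\rfloor)\big],$$
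the bracket has mass $\Gamma/2\le1/2$ by (B.1). Substitute this identity repeatedly. The remainder tends to zero, because the number of nodes never increases and $f$ is bounded on each $S_n$. The result uses only subgrids of $G_0$ and has mass at most $(\Gamma/2)/(1-\Gamma/2)\le\Gamma$. This proves (3).

To draw the pair, choose bisection level $k\le3p$ with probability at most $2^{-k}$, and then perform a geometric number of substitutions. Each costs $O(2^kn+p)$ operations, so the expected cost is $O(np)$. ∎

## C PROOF OF THEOREM 2

Subtracting a constant drift, we may center the ball at zero. Put $\alpha=r\sqrt H$. In this appendix $y_t$ is a standard Brownian motion, and
$$Z(y,t)=\int e^{\langle x,y\rangle-t\|x\|^2/2}\,\pi(dx),\qquad m=\nabla Z/Z.$$
For a grid with nodes $\tau_i$, steps $h_i$ and increments $\Delta_i=y_{\tau_{i+1}}-y_{\tau_i}$, define
$$L_G(z)=\exp\sum_i\Big(z\langle m_i(z),\Delta_i\rangle-\tfrac12z^2h_i\langle m_i(z),m_i(z)\rangle\Big),\qquad m_i(z)=m(zy_{\tau_i},z^2\tau_i).$$
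Inner products are extended bilinearly to complex vectors. The value $L_G(1)$ is the sampler's density with respect to Wiener measure. Let $F_G$ be the Taylor polynomial of degree $p$ of $L_G(z)$ at zero, evaluated at $z=1$.

### C.1 Polynomial dependence on the grid

The coefficient of $z^q$ is a polynomial in $(\Delta_i,h_i)$ of weighted degree $q$, where $\Delta_i$ has weight one and $h_i$ has weight two. For $\theta\in\mathbb R^d$, put
$$f_\theta(G)=\mathbb E\big[F_G\,e^{\langle\theta,y_H\rangle-H\|\theta\|^2/2}\big].$$
Under this exponential tilt, the $\Delta_i$ are independent $N(h_i\theta,h_iI)$ vectors. Their moments of order $k$ are polynomials of degree at most $k$ in the steps. A step of length zero contributes nothing to $L_G$. Thus $f_\theta$ is a grid polynomial of degree $p$.

Let $K_G^p$ be the signed endpoint measure obtained by weighting Wiener measure with $F_G$. Theorem 1 and uniqueness of Laplace transforms give
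$$K^p_{G_*}=K^p_{G_0}+\Gamma\,\mathbb E[\sigma K_G^p].\tag{C.1}$$

### C.2 The Taylor remainder

We claim that, for every grid and sufficiently small $c_1$,
$$\|K_G-K_G^p\|_1\le\mathbb E|L_G(1)-F_G|\le2e^{-p}.\tag{C.2}$$
Put
$$S_t(x)=\sup_{u\le t}|\langle x,y_u\rangle|,\qquad\Psi_t=\int\big(e^{4S_t(x)+8\alpha^2}-1\big)\,\pi(dx).$$
For $|z|\le4$ we have $|Z(zy_t,z^2t)-1|\le\Psi_t$. Points $x$ with $S_H(x)\le1/20$ contribute at most $1/4$ to $\Psi_H$. Since $\Pr(S_H(x)>u)\le2e^{-u^2/2\alpha^2}$, the remaining contribution has mean at most $Ce^{-c/\alpha^2}$. Hence $\Pr(\Psi_H>1/2)\le Ce^{-c/\alpha^2}$.

When $\Psi_{\tau_i}\le1/2$, the function $m_i(z)$ is holomorphic on $|z|\le4$ and has norm at most $3r$. Therefore
$$M(z)=\sum_i1_{\{\Psi_{\tau_i}\le1/2\}}\,z\langle m_i(z),\Delta_i\rangle$$
is holomorphic there. For each fixed $z$ it is a martingale sum with $\mathbb E\exp(c|M(z)|^2/\alpha^2)\le2$. Cauchy's formula bounds $\sup_{|z|\le3}|M|$ by four times the average of $|M|$ on $|z|=4$. Jensen's inequality then gives $\Pr(\sup_{|z|\le3}|M|>1)\le2e^{-c/\alpha^2}$.

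Let $\mathcal E$ be the event that $\Psi_H\le1/2$ and $\sup_{|z|\le3}|M|\le1$. For small $c_1$, we have $\Pr(\mathcal E^c)\le e^{-10p}$. On $\mathcal E$, the function $L_G$ is holomorphic and bounded by $e^{1+41\alpha^2}\le3$ on $|z|\le3$. Cauchy's estimates give
$$|F_G|\le9/2,\qquad|L_G(1)-F_G|\le\tfrac32\,3^{-p}\qquad\text{on }\mathcal E.$$

It remains to control $\mathcal E^c$. The variable $F_G$ is a polynomial of degree at most $p$ in Gaussians, so hypercontractivity gives $\|F_G\|_4\le3^{p/2}\|F_G\|_2$ (Janson, 1997). Thus
$$\|F_G\|_2^2\le21+3^pe^{-5p}\|F_G\|_2^2,$$
and $\|F_G\|_2\le5$. Also $\|L_G(1)\|_2^2\le e^{\alpha^2}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes at most $7e^{-5p}$ to (C.2), which proves the claim.

### C.3 Passing to the true law

Under the true process the denoiser is a martingale with total variance at most $r^2$. Girsanov's theorem gives $\mathrm{KL}(K\|K_{G_*})\le\frac12\,8^{-p}Hr^2$. By Pinsker's inequality, $\|K-K_{G_*}\|_1\le e^{-p}$. Combining this with (C.1) and three applications of (C.2) proves (4). ∎

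## D PROOF OF THEOREM 3

The assumption $\rho\le1$ gives $p\Gamma\le1/4$. We adjoin the independent pairs $(G,\sigma)$ to all path laws.

### D.1 One block

Fix a block $[s,s+H]$ and its starting state. All expectations in this subsection are conditional on that state.

The vectors $\tilde u_k$ are predictable, so $\mathbb E_Q[R\mid G,\sigma]=1$. Their total energy is at most $1/(10p)$. The exponential martingale inequality under the measure $R\,Q$ gives $\mathbb E_Q(R-2)_+\le e^{-p}$. Hence
$$\bar U:=U-\mathbb E_QU\quad\text{satisfies}\quad|\bar U-U|\le e^{-p},\qquad|\bar U|\le2\Gamma\le\tfrac12 .\tag{D.1}$$
In particular, $(1+\bar U)Q$ is a probability measure.

Let $\pi$ be the true posterior at the starting state, $\bar m$ its mean, and $V$ the trace of its covariance. Let $V^+$ be the $P$-expectation of the corresponding variance at time $s+H$. Put
$$r^2=\frac{c_1}{pH},\qquad\beta=\pi(\|X-\bar m\|>r),\qquad\omega=aT\beta+e^{-p},$$
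$$\mathfrak e=H\sum_{k\in\text{block}}\mathbb E_P\|(\hat m-m)(Y_{t_k},t_k)\|^2,\qquad\mathfrak v=\mathbb E_Q(\min\{R,2\}-1)^2 .$$

**Lemma D.1.** The endpoint laws of $(1+\bar U)Q$ and $P$ have squared Hellinger distance at most $C(\Gamma\mathfrak e+\omega)$. Moreover,
$$\mathfrak v\le C\big(H(V-V^+)+\mathfrak e+\omega\big).\tag{D.2}$$

*Proof.* Both claims are trivial if $\beta>1/2$, so assume otherwise.

*Truncation.* Let $\pi'$ be $\pi$ conditioned on the ball of radius $r$ about $\bar m$. Let $P'$, $m'$ and $Q'_G$ be its true block law, its denoiser, and its sampler law on $G$. Write $Q'=Q'_{G_0}$. Then $P'\le2P$ and $\mathrm{TV}(P,P')\le\beta$.

By the diameter bound, $\|m-m'\|$ is at most the current posterior probability of the discarded set. That probability has $P$-mean $\beta$. Therefore
$$\mathcal A:=H\sum_{k\in\text{block}}\|(\hat m-m')(Y_{t_k},t_k)\|^2\quad\text{satisfies}\quad\mathbb E_{P'}\mathcal A\le4(\mathfrak e+\omega).\tag{D.3}$$
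The drifts of $P'$ and of all the $Q'_G$ lie in the same ball, and $4r^2H\le1/(100p)$. Lemma A.1(2) thus transfers bounded expectations between any two of these laws.

*The base sampler.* The drift energy between $Q'$ and $Q$ is at most $\lambda\mathcal A$. Lemma A.1(1), (D.3) and a transfer give
$$\mathsf H^2(Q,Q')\le C(\lambda\mathfrak e+\omega).\tag{D.4}$$

*The weight.* Let $R'=dQ'_G/dQ'$ and $U'=\Gamma\sigma(\min\{R',2\}-1)$. Let $Q_G$ be the sampler law on $G$ with denoiser $\hat m$. When the cutoff does not act,
$$\log R-\log R'=\log\frac{dQ_G}{dQ'_G}-\log\frac{dQ}{dQ'}.$$
Both ratios on the right have drift energy at most $\mathcal A$. By Lemma A.1(1) and a transfer, their squared logarithms, capped at one, have $Q'$-mean at most $C(\mathfrak e+\omega)$.

Next, $\sum h_k\|u_k\|^2\le12r^2H+6\mathcal A$. The cutoff can therefore act only when $100p\mathcal A\ge1$, an event of $Q'$-probability at most $Cp(\mathfrak e+\omega)$. The map $x\mapsto\min\{e^x,2\}$ is bounded and Lipschitz, so
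$$\mathbb E_{Q'}(U-U')^2\le Cp\Gamma^2(\mathfrak e+\omega).$$
Both $1+\bar U$ and $1+U'$ lie in $[1/2,3/2]$. Using (D.1) and (D.4), we obtain
$$\mathsf H^2\big((1+\bar U)Q,(1+U')Q'\big)\le C\mathsf H^2(Q,Q')+C\,\mathbb E_{Q'}(\bar U-U')^2\le C(\Gamma\mathfrak e+\omega).\tag{D.5}$$

*The endpoint.* Removing the cap on $R'$ changes $(1+U')Q'$ by at most $2e^{-p}$ in $L^1$, by Lemma A.1(2). Since $\mathbb E\sigma=0$, the uncapped measure has endpoint law $K_{G_0}+\Gamma\mathbb E[\sigma K_G]$ for the prior $\pi'$. By Theorem 2, this is within $7e^{-p}+2\beta$ in $L^1$ of the endpoint law of $P$. Squared Hellinger distance is at most $L^1$ distance and decreases under marginalization. The triangle inequality and (D.5) prove the first claim.

*The variance.* We have $|\min\{R,2\}-1|\le\min\{1,2|\log R|\}$. Lemma A.1(1) gives
$$\mathfrak v\le C\,\mathbb E_Q\min\Big\{1,\sum h_k\|u_k\|^2\Big\}.$$
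Transfer this expectation to $Q'$ by Lemma A.1(3) and (D.4), then to $P'$, and finally use $P'\le2P$. Under $P$, every increment of the martingale $m$ within the block has second moment at most $V-V^+$. Hence $\mathbb E_P\sum h_k\|u_k\|^2\le3H(V-V^+)+6\mathfrak e$, which proves (D.2). ∎

### D.2 Joining the blocks

Index the blocks by $j$; there are at most $a$ of them. Define the probability measure
$$\nu=\bar w\,Q,\qquad\bar w=\prod_j(1+\bar U_j),$$
and put $\vartheta=\delta+p^2\varepsilon$.

The choice of $\ell$ gives $r_j^2\ge256(D+p)/(1+s_j)$. Lemma A.2 therefore gives $\mathbb E_P\beta_j\le e^{-p}$. Also $H_j\le4\ell(1+t_k)$ for every step in block $j$. It follows that
$$\sum_j\mathbb E_P\,\omega_j\le2\delta^2,\qquad\Gamma\sum_j\mathbb E_P\,\mathfrak e_j\le\frac{4\Gamma\ell}{\kappa}\varepsilon^2=512p^4\varepsilon^2.\tag{D.6}$$
The block endpoints form a Markov chain under both $\nu$ and $P$. By Lemmas D.1 and A.3,
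$$\text{the laws of these two chains are within }C\vartheta\text{ in TV}.\tag{D.7}$$

### D.3 The weight is rarely large

Let $q=1/(2\Gamma)-1\ge1/(4\Gamma)$. Since $\mathbb E_Q\bar U_j=0$ and $|(q+1)\bar U_j|\le1$, conditionally on the past,
$$\mathbb E_\nu(1+\bar U_j)^q=\mathbb E_Q(1+\bar U_j)^{q+1}\le1+(q+1)^2\Gamma^2\mathfrak v_j\le e^{\mathfrak v_j}.$$
Thus $\mathbb E_\nu[\bar w^qe^{-\sum\mathfrak v_j}]\le1$, and
$$\nu\Big(\log\bar w>4\Gamma\Big(p+\sum_j\mathfrak v_j\Big)\Big)\le e^{-p}.\tag{D.8}$$

We next bound the sum of $\gamma_j=H_j(V_j-V_j^+)$ under $P$. Call block $j$ *good* if $(1+s_j)V_j\le256(D+p)$. By Lemma A.2 and conditional Jensen, each block fails to be good with probability at most $e^{-p}$. On a good block, $\gamma_j\le1$.

Suppose block $n$ is good, and put $\phi_j=\mathbb E[V_j\mid Y_{s_n}]$ for $j\ge n$. Then $\phi_j\le V_n$. Lemma A.2, applied with the posterior at $s_n$ as prior, gives $(1+s_j-s_n)\phi_j\le256D$. Hence $(1+s_j)\phi_j\le512(D+p)$. Summation by parts yields
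$$\mathbb E\Big[\sum_{j\ge n}\gamma_j\,\Big|\,Y_{s_n}\Big]\le4\ell\sum_{j\ge n}(1+s_j)(\phi_j-\phi_{j+1})\le2048\,\ell(D+p)\big(1+\log(1+T)\big)\le1 .$$

Now sum $\gamma_j$ over good blocks only. From any stopping time, the remaining sum has conditional mean at most one, as we may wait for the next good block. It therefore exceeds three with probability at most $1/3$, and it overshoots three by at most one. Restarting $p$ times and adding the probability of a block that is not good gives
$$P\Big(\sum_j\gamma_j>4p\Big)\le(a+1)e^{-p}.\tag{D.9}$$

Let $C'$ be the constant in (D.2), and set $C_1=4(1+4C')$. Outside the event in (D.9),
$$4\Gamma\Big(p+\sum\mathfrak v_j\Big)-\rho\le4C'\Gamma\sum(\mathfrak e_j+\omega_j).$$
The sum $\sum\mathfrak v_j$ depends only on the block endpoints, so (D.7) lets us replace $\nu$ by $P$ in bounded functions of it. Combining (D.6)–(D.9) gives
$$\mathbb E_\nu(1-e^\rho/\bar w)_+\le\mathbb E_\nu\min\{1,(\log\bar w-\rho)_+\}\le C\vartheta.\tag{D.10}$$
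Here we absorbed $\vartheta^2$ using that the left side is at most one.

### D.4 Acceptance

If the algorithm used $\bar w$, the measure of accepted runs would be
$$\min\{1,e^{-\rho}\bar w\}\,Q=e^{-\rho}\min\{1,e^\rho/\bar w\}\,\nu .$$
By (D.10), this is within $C\vartheta$ of $e^{-\rho}\nu$ in $L^1$. By (D.1), $|\log w-\log\bar w|\le2ae^{-p}\le2\delta$, so the same holds with the actual weight $w$. Taking total masses proves (7). Normalizing, with $\rho\le1$, and applying (D.7) proves (6). ∎

## E PROOF OF THEOREM 4

The data contain rare features that DDPM produces too seldom. A sample with any such feature also carries a hidden label, which a run without the features never sees.

### E.1 The instances

Put $L=\log N$ and $K=\lceil\log(1/\kappa)\rceil$. Let $S\in\{0,1\}^N$ have independent $\mathrm{Bernoulli}(1/N)$ coordinates, conditioned on having at most $K$ ones. The excluded event has probability at most $1/K!\le\kappa^8$. For $\theta\in[0,\kappa^8]$, let
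$$X=(S,\ \theta\,1_{S\ne0}).$$
The support has at most $(N+1)^K$ points, which gives the stated $D$.

Dividing $X$ by $\sqrt{2K+2}$ brings the diameter below one, multiplies times by $2K+2$, and preserves $\varepsilon$. We work before this rescaling, so the geometric grid has $h_k=\kappa(t_k+t^\circ)$ with $t^\circ=1/(2K+2)$. Let $T$ be the first node at or after $\kappa^{-12b-24}$. Then
$$\kappa^{-1}\log(1/\kappa)\le a\le C(b+1)\kappa^{-1}\log(1/\kappa),$$
which gives the last inequality in (8). Let $t_*$ be the first node at or after $5L$. All earlier steps are at most $h_*:=6\kappa L$, which we make small through the constant $c$.

Let $\pi(y,t)=\mathrm{sigmoid}(y-t/2-\log(N-1))$ be the posterior probability of a one for a single unconditioned coordinate. Define the denoiser as follows.

- For $t<t_*$, it returns $(\pi(y_1,t),\dots,\pi(y_N,t),0)$.
- For $t\ge t_*$, its first $N$ coordinates are $\hat S_i=1\{\pi(y_i,t)\ge1/2\}$. Its last coordinate is $\theta$ rounded down to a multiple of $\kappa^4/\sqrt t$ if $\hat S\ne0$ and $|y_{N+1}/t-\theta|\le1/(\kappa\sqrt t)$. Otherwise the last coordinate is zero.

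As $\theta$ varies, any fixed query has at most $3\kappa^{-5}$ possible answers.

### E.2 The denoiser error

For $t\ge t_*$, use $\mathbb E\|\hat m-m\|^2\le\mathbb E\|\hat m-X\|^2$. An unconditioned coordinate satisfies $\mathbb E\sqrt{\pi(1-\pi)}\le N^{-1/2}e^{-t/8}$, and conditioning at most doubles expectations. Hence
$$\mathbb E\|\hat m-m\|^2\le4\sqrt N e^{-t/8}+2e^{-1/(2\kappa^2)}+\kappa^8/t .$$
The step-weighted sum is at most $CN^{-1/8}+2Te^{-1/(2\kappa^2)}+2a\kappa^9=O(\kappa^6)$.

For $t<t_*\le1/\kappa$, let $m^0$ be the posterior mean of $S$ when $\theta=0$. The joint laws of $(S,Y_t)$ for $\theta$ and for zero differ by at most $\kappa^8\sqrt t$ in TV. Since $\|S\|^2\le K$, the two posterior means differ by at most $CK\kappa^8\sqrt t$ in mean square.

Under the unconditioned law, the first $N$ coordinates of $\hat m$ differ from $m^0$ by $\mathbb E[(S-m^0)1_{\|S\|^2>K}\mid Y_t]$. By Jensen's inequality, this has mean square at most $4/K!$. The last coordinate contributes at most $\kappa^{16}$. The early steps thus contribute $O(K\kappa^{6.5})$ in total, and $\varepsilon^2\le\kappa^4$ for small $\kappa$.

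### E.3 The sampler undercounts ones

The first $N$ coordinates of the sampler evolve independently. Before $t_*$, the log-odds $x$ of one coordinate moves by $h(\pi-\frac12)+\sqrt h\,\xi$. Put
$$\chi=\pi^2(1-\pi)^2,\qquad u=\frac{\pi^2}2-\frac{\pi^3}3,\qquad\psi_\alpha=\pi^\alpha(1-\pi)^{1-\alpha}.$$
Conditionally on the current state, with $+$ marking the next state,
$$\mathbb E\pi^+-\pi=-\tfrac12h^2\chi(1-2\pi)+O(h^3\chi),\tag{E.1}$$
$$\mathbb Eu^+-u=\tfrac12h\chi(1-2\pi)+O(h^2\chi),\tag{E.2}$$
$$\mathbb E(\pi^+)^2-\pi^2\ge\tfrac12h\chi,\tag{E.3}$$
$$\mathbb E\psi_\alpha^+\le e^{\alpha(\alpha-1)h/2+Ch^2}\psi_\alpha\qquad(\alpha=\tfrac12,\,2).\tag{E.4}$$

For (E.1), let $\phi(z)=\mathbb E\,\mathrm{sigmoid}(x-h/2+z+\sqrt h\xi)$. The true posterior is a martingale, so $\pi=\pi\phi(h)+(1-\pi)\phi(0)$, whereas $\mathbb E\pi^+=\phi(\pi h)$. The difference is a linear interpolation error, and $\phi''=\pi(1-\pi)(1-2\pi+O(h))$ on $[0,h]$.

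Equations (E.2) and (E.4) are Taylor expansions with generator $(\pi-\frac12)\partial_x+\frac12\partial_x^2=\frac12\chi\,\partial_\pi^2$. The first four $x$-derivatives of $u$ and $\psi_\alpha$ are $O(\chi)$ and $O(\psi_\alpha)$ respectively, and these bounds change by at most $e^{2|z|}$ under a shift $z$. Finally, (E.3) follows from (E.1) and $\mathrm{Var}(\pi^+)\ge(\mathbb E[\pi^+\xi])^2=h\chi(1+O(h))$.

Below, sums run over steps before $t_*$, and a star denotes the value at $t_*$. Let $W=\sum h_k\mathbb E\chi_k$. By (E.3) and (E.1),
$$W/2\le\mathbb E\pi_*\le1/N+Ch_*W.$$
Hence $W\le C/N$ and $\mathbb E\pi_k=(1+O(h_*))/N$. By (E.4),
$$\mathbb E\pi_k^2\le\mathbb E\psi_{2,k}\le2N^{-1.2}\quad(t_k\le3L/4),\qquad\mathbb E\psi_{1/2,*}\le N^{-1.1}.\tag{E.5}$$

Write $\bar u_k=\mathbb Eu_k$. Add $h$ times (E.2) to (E.1), and sum by parts using $h_{k+1}-h_k=\kappa h_k$. This gives
$$\frac1N-\mathbb E\pi_*=\kappa\Big[(t_*+t^\circ)\bar u_*-t^\circ\bar u_0-\sum h_k\bar u_{k+1}\Big]+O(h_*^2/N).$$
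On $[0,1]$ we have $\pi/6-\psi_{1/2}\le u\le\min\{\pi^2/2,\,3\pi/16\}$. Apply the lower bound at $t_*$, the first upper bound before $3L/4$, and the second upper bound afterwards. By (E.5), the bracket is at least
$$\frac LN\Big(\frac56-\frac3{16}\cdot\frac{17}4-Ch_*-o(1)\Big)=\frac LN\Big(\frac7{192}-Ch_*-o(1)\Big),$$
where $o(1)$ refers to $\kappa\to0$. For small $c$ and $\kappa$, it follows that $\mathbb E\pi_*\le(1-\kappa L/30)/N$.

After $t_*$, a coordinate has zero drift while $\pi<1/2$, so its odds form a martingale until they reach one. The probability that it ever has $\hat S_i=1$ is therefore at most
$$\mathbb E\min\Big\{1,\frac{\pi_*}{1-\pi_*}\Big\}\le\mathbb E\pi_*+\mathbb E\psi_{1/2,*}\le\frac{1-\kappa L/40}{N}.$$
Let $\mathcal F$ be the event that $\hat S=0$ at every node from $t_*$ onward. By independence and convexity,
$$\Pr(\mathcal F)\ge(1-1/N)^N+\frac{\kappa L}{40e}.\tag{E.6}$$

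### E.4 Extra evaluations cannot recover the label

Let $E_\theta=\{y:|y_{N+1}/T-\theta|\le1/(\kappa\sqrt T)\}$. The target satisfies
$$\Pr(Y_T\in E_\theta)\ge1-(1-1/N)^N-\kappa^2.\tag{E.7}$$

The event $\mathcal F$ does not depend on $\theta$, and on $\mathcal F$ neither does the trace. Fix sampler noise in $\mathcal F$ and fix the procedure's randomness. Its output then takes at most $(3\kappa^{-5})^b$ values as $\theta$ varies. For $\theta$ uniform on $[0,\kappa^8]$, the output lies in $E_\theta$ with probability at most
$$(3\kappa^{-5})^b\cdot\frac{2}{\kappa^9\sqrt T}\le\kappa^2 .$$
Hence some $\theta$ satisfies
$$\Pr(\text{accept and output}\in E_\theta)\le1-\Pr(\mathcal F)+\kappa^2 .$$
The left side is at least $\Pr(Y_T\in E_\theta)$ minus the rejection probability and the TV error. By (E.6) and (E.7), those two quantities sum to at least $\kappa L/(40e)-2\kappa^2\ge\kappa L/200$. This proves (8). ∎
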